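\documentclass[12pt,journal,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\rank}{\operatorname{rank}}

\begin{document}
\title{On optimal generators of sliced Wasserstein GANs without weak dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sliced Wasserstein generative adversarial network (sliced WGAN) fits a generator to data by comparing one-dimensional projections. For weakly dependent data in dimension $d$, Huang \emph{et al.} showed that a linear generator with $d$ latent variables has loss $O(d^{-1/8})$. In this paper, we remove the weak dependence condition and allow any width $r$, meaning that the output lies in an $r$-dimensional affine subspace. For all data whose coordinates have bounded moments of some order above two, we construct a generator with loss $O(\sqrt{\log\log r/r})$, uniformly in $d$. We prove that this rate is optimal, including the iterated logarithm, and that second moments alone give no rate. Principal component analysis (PCA) can select the wrong subspace and force a loss of order at least $r^{-1/3}$. For weakly dependent data, we give a closed-form linear generator of each width. Its loss vanishes if and only if $r\to\infty$, and is within a factor $1+o(1)$ of the best non-linear generator's when $r=o(d/\log\log d)$.
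\end{abstract}

\section{Introduction}
A generative adversarial network (GAN) \cite{GAN} learns a map that turns Gaussian noise into samples resembling the data. The Wasserstein GAN (WGAN) \cite{WGAN} measures the mismatch by a transport cost. The sliced WGAN \cite{Deshpande} averages this cost over one-dimensional projections, where it can be computed by sorting.

Optimal generators are known in few cases. For Gaussian data, Feizi \emph{et al.} \cite{Feizi} proved that the best rank-$r$ linear generator of the quadratic WGAN is given by $r$-PCA. Huang \emph{et al.} \cite[Theorem 2]{Huang} treated non-Gaussian data in the sliced WGAN. Under the weak dependence condition of Nadjahi \emph{et al.} \cite{Nadjahi}, they showed that an isotropic linear generator of full rank $d$ has loss $O(d^{-1/8})$. Their proof uses Reeves's bound \cite{Reeves} for the near-Gaussianity of typical projections, a phenomenon found in \cite{Sudakov,DF}.

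Sharper versions of this phenomenon are known for special data. For example, Hu \cite{Hu} obtained the optimal rate $1/d$ in the first-order Wasserstein distance for isotropic log-concave laws. Such results cannot cover general data, because Gaussian projections require a concentrated norm and nearly orthogonal independent samples \cite{DZ}. Scale mixtures of Gaussians dispense with the first requirement but not the second \cite{DHV,DZ}. A different way to obtain a generator of width $r$ is to reproduce $r$ data samples. Its loss is $O(\sqrt{\log r/r})$ for log-concave data with bounded covariance \cite{Nietert}. For bounded data it is only $O(r^{-1/4})$, and this is attained by a two-point law; see \cite{BL}.

In this paper, we determine the optimal rate with no assumption on dependence. The problem is stated in Sec.~\ref{sec:problem}. In Sec.~\ref{sec:general}, we show that the worst-case loss at width $r$ has exact order $\sqrt{\log\log r/r}$. The generator reproduces the data on a suitable subspace and replaces the remainder by an isotropic linear generator with a random gain. In Sec.~\ref{sec:linear}, we return to the setting of \cite{Huang}. There we show that full rank is unnecessary, and we compare the linear generator with all non-linear ones of the same width. The proofs are in Sec.~\ref{sec:proofs}. All results concern the population problem.

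Our choice of subspace adapts the radial isotropic position of Tyler \cite{Tyler} and Forster \cite{Forster}. The closest earlier use is by Klartag \cite{Klartag}, who put a measure with little mass on low-dimensional subspaces into this position to find nearly radial marginals. Here the data are arbitrary and may not be transformed. We instead use a constrained version of the position to split the projection direction into two independent parts.

We use the following notation. The letters $C,c$ denote positive universal constants that may change between lines, and $\ell_r:=\log\log(16r)\ge1$. The standard Gaussian density and distribution function are $\phi$ and $\Phi$. A law $\alpha$ on $\R$ has distribution function $F_\alpha$ and quantile function $Q_\alpha$. The standard unit vectors are $e_i$, and $\preceq$ is the positive semidefinite order.

\section{Problem Formulation}\label{sec:problem}
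Let the data $X\in\R^d$ have law $\mu$ with finite second moment. For $x\in\R^d$, let $\mu_x$ be the law of $x^TX$. With $\omega$ uniform on the unit sphere and $W_q$ the Wasserstein distance of order $q$, the second-order sliced loss of an output law $\nu$ is
\[
\SW(\mu,\nu):=\big(\E_\omega W_2^2(\mu_\omega,\nu_\omega)\big)^{1/2}.
\]
A generator of \emph{width} $r$, $1\le r\le d$, has the form
\begin{equation}\label{eq:gen}
G(Z)=b+\Theta h(Z),\qquad Z\sim\N(0,\I_r),\quad b\in\R^d,\quad\Theta\in\R^{d\times r},
\end{equation}
where $h:\R^r\to\R^r$ is Borel and $\E\|h(Z)\|^2<\infty$. This includes networks with an affine output layer whose last hidden layer has $r$ units. The linear generator is the case $b=0$, $h(Z)=Z$. The possible output laws are exactly the laws with finite second moment on $r$-dimensional affine subspaces. We study the optimal value
\[
D_r(\mu):=\inf_{b,\Theta,h}\SW\big(\mu,\Law(G(Z))\big).
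\]
For the classical WGAN, small width is a severe restriction. If $X$ has identity covariance, every generator \eqref{eq:gen} has normalized cost $W_2^2/d\ge1-r/d$.

We measure the size of the data by
\[
M(\mu):=\frac1{\sqrt d}\int_0^\infty\sqrt{\P(\|X\|>t)}\,dt .
\]
For every $p>2$, the inequalities of Markov and Minkowski give
\begin{equation}\label{eq:moment}
M(\mu)\le\frac p{p-2}\,\frac{(\E\|X\|^p)^{1/p}}{\sqrt d}\le\frac p{p-2}\max_i(\E|X_i|^p)^{1/p}.
\end{equation}

The weak dependence condition \cite[Definition 1]{Nadjahi} requires centered, identically distributed coordinates for which $|\Cov(X_i,X_j)|$ and $|\Cov(X_i^2,X_j^2)|$ are bounded by a summable nonincreasing function of $|i-j|$. Write $\sigma^2:=\E\|X\|^2/d>0$. Summing these covariance bounds gives
\begin{equation}\label{eq:weak}
\E X=0,\qquad\E[XX^T]\preceq K\sigma^2\I,\qquad\Var(\|X\|^2)\le K\sigma^4d,
\end{equation}
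with $K$ independent of $d$. We use \eqref{eq:weak} only in Theorem~\ref{thm:linear}.

\begin{table*}[!t]
\caption{Bounds on the sliced loss at width $r$ and dimension $d$, for data of unit scale}\label{tab}
\centering
\begin{tabular}{|c||c|c|c|}
\hline
Paper/Theorem & Data & Width & Loss\\
\hline
\cite{Huang} & Weakly dependent & $r=d$ & $O(d^{-1/8})$\\
\hline
Sampling \cite{BL} & Bounded & Any & $O(r^{-1/4})$\\
\hline
Sampling \cite{Nietert} & Log-concave & Any & $O(\sqrt{\log r/r})$\\
\hline
Theorems \ref{thm:main}, \ref{thm:converse} & Moment of order $p>2$ & Any & $O(\sqrt{\ell_r/r})$, optimal for $r\le d/2$\\
\hline
Theorem \ref{thm:linear} & Weakly dependent & Any & Closed form up to $O(\sqrt{\ell_d/d})$\\
\hline
\end{tabular}
\end{table*}

\section{Main Results}
We first treat arbitrary data and then weakly dependent data. Table~\ref{tab} compares the results with earlier bounds.

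\subsection{Optimal rate for sliced WGANs under arbitrary dependence}\label{sec:general}

\begin{theorem}\label{thm:main}
For every $1\le r\le d$ and every $\mu$ with $M(\mu)<\infty$,
\begin{equation}\label{eq:main}
D_r(\mu)\le C\,M(\mu)\sqrt{\frac{\ell_r}{r}}.
\end{equation}
More precisely, for each $1\le k\le d/2$ there is an orthogonal projection $\bP$ of rank $k$ with the following property. Let $\bO\in\R^{d\times k}$ have orthonormal columns with $\bP\bO=0$, and let $Z'\sim\N(0,\I_k)$ be independent of $X$. Then
\begin{equation}\label{eq:Y}
Y=\bP X+\frac{\|X-\bP X\|}{\sqrt k}\,\bO Z'
\end{equation}
satisfies $\SW(\mu,\Law(Y))\le CM(\mu)\sqrt{\ell_k/k}$.
\end{theorem}

Thus the generator needs only the joint law of $k$ linear features and one norm. The next theorem shows that neither the rate nor the range $p>2$ in \eqref{eq:moment} can be improved.

\begin{theorem}\label{thm:converse}
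(a) Let $2r\le d$, and let $\mu$ be uniform on $\{\pm\sqrt d\,e_i:i\le2r\}$. Then $M(\mu)=1$ and $D_r(\mu)\ge c\sqrt{\ell_r/r}$. Hence, for every $p>2$,
\[
c\sqrt{\frac{\ell_r}r}\le\sup_{\mu:\ \E\|X\|^p\le d^{p/2}}D_r(\mu)\le\frac{Cp}{p-2}\sqrt{\frac{\ell_r}r}.
\]
(b) For every $r\le d$, the supremum of $D_r(\mu)^2$ over centered laws with identity covariance is at least $(1-2/\pi)(1-r/d)$.
\end{theorem}

Theorem~\ref{thm:main} rests on two lemmas. The first says that shrinking a few directions makes the normalized data spread out.

\begin{lemma}\label{lem:tyler}
Let $X$ be bounded and $\lambda,\delta>0$. The function
\[
J(\Sigma)=\E\log(X^T\Sigma X+\delta)-\lambda\log\det\Sigma
\]
has a minimizer over symmetric matrices $0\prec\Sigma\preceq\I$. Every minimizer satisfies
\[
\E\left[\frac{\Sigma^{1/2}XX^T\Sigma^{1/2}}{X^T\Sigma X+\delta}\right]\preceq\lambda\I,\qquad\rank(\I-\Sigma)\le\frac1\lambda .
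\]
\end{lemma}

For independent $g,g'\sim\N(0,\I_d)$, the direction $(\I-\Sigma)^{1/2}g+\Sigma^{1/2}g'$ is again standard Gaussian. Its first part is low-dimensional. The second lemma shows that the projected data law depends very little on its second part.

\begin{lemma}\label{lem:mix}
Let $(U,V,s)\in\R^d\times\R^d\times\R$ be random, with $s$ bounded below by a positive constant. Suppose that, for constants $R$, $k\ge1$ and $\lambda\ge1/k$,
\[
\|V\|\le s,\qquad\|U\|^2+s^2\le R^2,\qquad\E[VV^T/s^2]\preceq\lambda\I.
\]
With an independent $N\sim\N(0,1)$, define for fixed $x,y\in\R^d$
\[
\alpha_{x,y}=\Law\big(x^TU+y^TV+\sqrt{s^2-\|V\|^2}\,N\big),\qquad\beta_x=\Law(x^TU+sN).
\]
Then $\E_{g,g'}W_2^2(\alpha_{g,g'},\beta_g)\le CR^2\lambda\,\ell_k$.
\end{lemma}

The difficulty is that $\beta_g$ is a general Gaussian location-scale mixture. It can have nearly empty gaps, across which small errors in mass are expensive. We show that the fluctuation of the distribution function is small wherever the density is small. A Gaussian shift argument then controls the ratio of the two and gives the factor $\ell_k$.

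The subspace in Theorem~\ref{thm:main} cannot in general be replaced by the principal subspace, even if $h$ is optimized.

\begin{proposition}\label{prop:pca}
For $2r\le d$, there is a law $\mu$ with $\|X\|\le\sqrt d$ and a unique $r$-dimensional principal subspace such that $\SW(\mu,\nu)\ge c\,r^{-1/3}$ for every $\nu$ supported on a translate of that subspace.
\end{proposition}

Although \eqref{eq:gen} allows any $h$, a rectified linear unit (ReLU) network of size independent of $d$ suffices.

\begin{corollary}\label{cor:relu}
The bound \eqref{eq:main} is achieved with
$h(Z)=c_0+\sum_{i=1}^{r^2}c_i\max(0,Z_1-t_i)$
for some $c_i\in\R^r$ and $t_i\in\R$.
\end{corollary}

These two statements are proved in Appendices~\ref{app:pca} and \ref{app:relu}.

\subsection{Optimal linear generators under weak dependence}\label{sec:linear}
Define
\[
\kappa_r:=\frac{\E\|Z\|}{\sqrt r}=\sqrt{\frac2r}\,\frac{\Gamma(\frac{r+1}2)}{\Gamma(\frac r2)},\qquad\text{so that}\qquad 0<1-\kappa_r^2=\frac1{2r}+O(r^{-2}).
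\]

\begin{theorem}\label{thm:linear}
Assume \eqref{eq:weak}. For $r\le d$ and any $\bO\in\R^{d\times r}$ with orthonormal columns, let
\begin{equation}\label{eq:theta}
\Theta^*=\sigma\sqrt{\frac dr}\,\frac{\kappa_r}{\kappa_d}\,\bO .
\end{equation}
Then $D_r(\mu)$ and the loss of $\Theta^*Z$ both differ from
\begin{equation}\label{eq:value}
\sigma\sqrt{1-\kappa_r^2/\kappa_d^2}
\end{equation}
by at most $C\sigma\sqrt{K\ell_d/d}$. Both equal \eqref{eq:value} if $\mu=\N(0,\sigma^2\I)$. For fixed $\sigma,K$ and $r=r(d)$, the following hold as $d\to\infty$.
\begin{itemize}
\item[(a)] If $r\to\infty$, the loss of $\Theta^*Z$ tends to zero. Otherwise, no sequence of generators of width $r$ has vanishing loss.
\item[(b)] If $r=o(d/\ell_d)$, the loss of $\Theta^*Z$ is $(1+o(1))D_r(\mu)$.
\end{itemize}
\end{theorem}

The generator of \cite[Theorem 2]{Huang} has output $\N(0,\kappa_d^2\sigma^2\I)$, which is at sliced distance $\sigma(1-\kappa_d)=O(\sigma/d)$ from ours when $r=d$. That theorem therefore follows, with $\sqrt{\ell_d/d}$ in place of $d^{-1/8}$.

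\begin{remark}
The order of the error term is optimal. Let $X_j=\varepsilon w_{j-1}(\tau)$, where $w_0,w_1,\ldots$ are the Walsh functions, $\tau$ is uniform on $[0,1]$, and $\varepsilon$ is an independent random sign. These variables are uncorrelated and $X_j^2=1$, so they are weakly dependent. For $d=2^m\ge2$, their law is a rotation of the law in Theorem~\ref{thm:converse}(a) with $r=d/2$. Thus $D_{d/2}(\mu)\ge c\sqrt{\ell_d/d}$, whereas \eqref{eq:value} is $O(d^{-1/2})$.
\end{remark}

\begin{remark}
All results also hold for the unprojected sliced WGAN of \cite{Huang}, which couples $\mu$ itself with $\nu_\omega$ at cost $|\omega^Tx-y|^2$. Such a coupling projects to a coupling of $\mu_\omega$ and $\nu_\omega$. Conversely, the latter lifts through the conditional law of $X$ given $\omega^TX$. Both operations preserve the cost.
\end{remark}

\section{The Proofs}\label{sec:proofs}
As in \cite{Nadjahi,Huang}, we pass to Gaussian directions. Since $\|g\|$ is independent of $g/\|g\|$,
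\[
S(\mu,\nu):=\big(\E_gW_2^2(\mu_g,\nu_g)\big)^{1/2}=\sqrt d\;\SW(\mu,\nu).
\]
We use the following standard facts. The function $S$ is a metric, $S^2$ is jointly convex under mixtures, and $S^2(\mu,\nu)\le\E\|X-Y\|^2$ for every coupling. On the line,
\[
W_2^2(\alpha,\beta)=\int_0^1(Q_\alpha-Q_\beta)^2du,\qquad W_2(\alpha,\beta)\ge W_1(\alpha,\beta)=\int_\R|F_\alpha-F_\beta|\,dt .
\]
Among the translates of $\nu$, the one with the same mean as $\mu$ is closest to $\mu$. For centered $\mu$, we may therefore assume that $\nu$ lives on the range of an orthogonal projection $\bP$ of rank $r$. In that case $\nu_g$ depends only on $\bP g$. Finally, $|t-1|\le|t^2-1|$ for $t\ge0$, so
\begin{equation}\label{eq:chi}
\E\big(\|Z'\|/\sqrt k-1\big)^2\le2/k\qquad\text{for }Z'\sim\N(0,\I_k).
\end{equation}

\subsection{Proof for Theorem \ref{thm:main}}\label{sec:pfmain}
\begin{proof}[Proof of Lemma \ref{lem:tyler}]
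The function $J$ is continuous and at least $\log\delta-\lambda\log\det\Sigma$. Its sublevel sets in the feasible region are therefore compact, and a minimizer $\Sigma$ exists. Let $\mathbf H$ be the expectation in the lemma, so $\Tr\mathbf H\le1$. For a unit vector $u$, put $\Sigma_\epsilon=\Sigma^{1/2}(\I+\epsilon uu^T)\Sigma^{1/2}$. Then
\[
\frac{d}{d\epsilon}J(\Sigma_\epsilon)\Big|_{\epsilon=0}=u^T\mathbf Hu-\lambda .
\]
Small negative $\epsilon$ is always feasible, so $\mathbf H\preceq\lambda\I$. If $u$ is an eigenvector of $\Sigma$ with eigenvalue below one, both signs are feasible, and $u^T\mathbf Hu=\lambda$. Summing over a maximal orthonormal family of such eigenvectors gives $\lambda\rank(\I-\Sigma)\le\Tr\mathbf H\le1$.
\end{proof}

We now prove the theorem using Lemma~\ref{lem:mix}. For $j\in\mathbb Z$, let
\[
p_j=\P(2^{j-1}<\|X\|\le2^j),\qquad a_j=2^j\sqrt{p_j},\qquad a=\sum_ja_j .
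\]
Since $\P(\|X\|>t)\ge p_j$ for $2^{j-2}<t\le2^{j-1}$,
\begin{equation}\label{eq:a}
(\E\|X\|^2)^{1/2}\le a\le4\sqrt d\,M(\mu).
\end{equation}
We may assume $a>0$, and we keep only indices with $p_j>0$. Let $\mu^j$ be the law of $X$ conditioned on the $j$-th shell. Apply Lemma~\ref{lem:tyler} to $\mu^j$ with
\[
\lambda_j=\frac a{ka_j}\ge\frac1k,\qquad\delta_j=\frac{4^j}k,
\]
to obtain $\Sigma_j$. Then $\sum_j\rank(\I-\Sigma_j)\le\sum_j1/\lambda_j=k$. Let $\bP$ project onto a $k$-dimensional subspace containing the ranges of all $\I-\Sigma_j$. Each $\Sigma_j$ commutes with $\bP$ and is the identity on $\ker\bP$.

Put $\xi=Z'/\|Z'\|$ and $\tilde Y=\bP X+\|X-\bP X\|\bO\xi$. By \eqref{eq:chi} and \eqref{eq:a},
\begin{equation}\label{eq:YY}
\E\|Y-\tilde Y\|^2\le2a^2/k .
\end{equation}
Let $\nu^j$ be the law of $\tilde Y$ conditioned on the $j$-th shell. Under this conditioning, set
\[
U=(\I-\Sigma_j)^{1/2}X,\qquad V=\Sigma_j^{1/2}X,\qquad s=(\|V\|^2+\delta_j)^{1/2}.
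\]
This triple satisfies Lemma~\ref{lem:mix} with $\lambda=\lambda_j$ and $R^2=2\cdot4^j$.

Now replace $X$ by $\tilde Y$ in these definitions. The vector $U$ is unchanged because $X-\tilde Y\in\ker\bP$. The vector $V=\bP V+(X-\bP X)$ becomes
\[
\tilde V=\bP V+\|X-\bP X\|\bO\xi .
\]
It has the same norm as $V$, so $s$ is unchanged too. Moreover, $\xi$ is independent of $X$, centered, and has covariance $\I_k/k$. Since $\|X-\bP X\|\le s$,
\[
\E[\tilde V\tilde V^T/s^2]\preceq\lambda_j\bP+\tfrac1k\bO\bO^T\preceq\lambda_j\I .
\]
Hence Lemma~\ref{lem:mix} also applies to $(U,\tilde V,s)$, \emph{with the same mixture} $\beta_g$.

Consider the standard Gaussian direction $(\I-\Sigma_j)^{1/2}g+\Sigma_j^{1/2}g'$. The projection of $X$ is $g^TU+g'^TV$, whose law given $g,g'$ is within $\sqrt{\delta_j}$ of $\alpha_{g,g'}$ in $W_2$. The same holds for $\tilde Y$ with $\tilde V$. The triangle inequality through $\beta_g$ gives
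\[
S^2(\mu^j,\nu^j)\le C(\delta_j+4^j\lambda_j\ell_k)\le C4^j\lambda_j\ell_k .
\]
On $\{X=0\}$ we have $\tilde Y=0$. By convexity,
\begin{equation}\label{eq:sum}
S^2(\mu,\Law(\tilde Y))\le C\ell_k\sum_jp_j4^j\lambda_j=C\ell_k\,a^2/k .
\end{equation}
Together with \eqref{eq:a} and \eqref{eq:YY}, this proves the claim about \eqref{eq:Y}. Since $Y$ lies in a subspace of dimension $2k$, the choice $k=\lfloor r/2\rfloor$ gives \eqref{eq:main} for $r\ge2$. For $r=1$, use $G=0$ and \eqref{eq:a}.

\subsection{Proof of Lemma \ref{lem:mix}}
We need two known tools, whose proofs are included in Appendix~\ref{app:tools}. The first is a variance form of the geometric Brascamp--Lieb inequality \cite{Ball}. The second is the one-dimensional comparison of $W_2$ with a negative Sobolev norm \cite{Peyre}.

\begin{lemma}\label{lem:hermite}
Let $\E\varphi(g)^2<\infty$. There is a positive semidefinite matrix $\bB_\varphi$ with $\Tr\bB_\varphi=\Var\varphi(g)$ and the following properties.
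\begin{itemize}
\item[(a)] $\Var(\E[\varphi(g)\mid\bP g])\le\Tr(\bP\bB_\varphi)$ for every orthogonal projection $\bP$.
\item[(b)] If $\|v\|\le1$ and $N_v=v^Tg+\sqrt{1-\|v\|^2}\,N$ with an independent standard Gaussian $N$, then $\Var(\E[\varphi(g)\mid N_v])\le v^T\bB_\varphi v$.
\item[(c)] $\bB_\varphi$ commutes with each orthogonal map preserving $\varphi$. Its $i$-th row and column vanish if $\varphi$ does not depend on the $i$-th coordinate.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:sobolev}
Let $\alpha,\beta$ be laws on $[-T,T]$, with $\beta(dt)\ge f(t)\,dt$ on $(-T,T)$ for some $f>0$. Then
\[
W_2^2(\alpha,\beta)\le4\int_{-T}^T\frac{(F_\alpha-F_\beta)^2}{f}\,dt .
\]
\end{lemma}

By scaling, take $R=1$. Write $\E_*$ for expectation over $(U,V,s)$ only. Fix $t\in\R$ and define
\[
z(x)=\frac{t-x^TU}s,\qquad\rho(x)=\frac{\phi(z(x))}s,\qquad m(x)=\frac s{1+|z(x)|}\le1 .
\]
Then $f(x):=\E_*\rho(x)\in(0,\infty)$ is the density of $\beta_x$ at $t$.

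\emph{Step 1: fluctuation of the distribution function.} Fix $x$, and let $\varphi(y)=F_{\alpha_{x,y}}(t)$ and $v=V/s$. Form $N_v$ from $g'$. Then $\varphi(g')=\E_*\P_N(N_v\le z(x))$, so $\E\varphi(g')=F_{\beta_x}(t)$. Lemma~\ref{lem:hermite}(b) and the Cauchy--Schwarz inequality give
\begin{align*}
\Var\varphi(g')&=\E_*\Cov_{g',N}\big(\varphi(g'),1_{\{N_v\le z(x)\}}\big)\\
&\le\big(\E_*[v^T\bB_\varphi v]\big)^{1/2}\big(\E_*\Phi(-|z(x)|)\big)^{1/2}.
\end{align*}
By hypothesis, $\E_*[v^T\bB_\varphi v]\le\lambda\Var\varphi(g')$. Also,
\[
\Phi(-|z|)\le\phi(z)\min\big(\sqrt{\pi/2},\,1/|z|\big)\le\frac{3\phi(z)}{1+|z|}.
\]
Therefore
\begin{equation}\label{eq:var}
\E_{g'}\big(F_{\alpha_{x,g'}}(t)-F_{\beta_x}(t)\big)^2\le3\lambda\,\E_*[\rho(x)m(x)].
\end{equation}

\emph{Step 2: a Gaussian shift.} We claim that
\begin{equation}\label{eq:shift}
\E_g\frac{\E_*[\rho(g)m(g)]}{f(g)}\le\min\Big(1,\frac{2e^3}{|t|}\Big).
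\end{equation}
The bound by one follows from $m\le1$. For the other bound, we may assume $t>0$ by symmetry. Fix $0<\eta\le1$. If $m(x)\ge\eta/2$ and $\|w\|\le\eta/2$, then
\[
|z(x+w)-z(x)|\le\frac\eta{2s}\le\frac1{1+|z(x)|}.
\]
Hence $z^2/2$ changes by at most one, and $1+|z|$ at most doubles. That is,
\begin{equation}\label{eq:stable}
e^{-1}\le\frac{\rho(x+w)}{\rho(x)}\le e,\qquad m(x+w)\ge\frac{m(x)}2 .
\end{equation}
Put $f_\eta(x)=\E_*[\rho(x)1_{\{m(x)\ge\eta/2\}}]$. By \eqref{eq:stable},
\begin{equation}\label{eq:denominator}
f(x+w)\ge e^{-1}f_\eta(x)\qquad\text{for all }x\text{ and all }\|w\|\le\eta/2 .
\end{equation}

Now fix a value of $(U,s)$ and take $w=\eta U/2$. A change of variables gives
\begin{equation}\label{eq:CM}
\E_g\frac{\rho(g)1_{\{m(g)\ge\eta\}}}{f(g)}
=\E_g\left[\frac{\rho(g+w)1_{\{m(g+w)\ge\eta\}}}{f(g+w)}\,e^{-(g+w)^Tw+\|w\|^2/2}\right].
\end{equation}
Suppose $m(g+w)\ge\eta$. Applying \eqref{eq:stable} at $g+w$ with shift $-w$ gives $m(g)\ge\eta/2$ and $\rho(g+w)\le e\rho(g)$. Furthermore,
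\[
|t-(g+w)^TU|=s|z(g+w)|\le s^2/\eta\le1/\eta ,
\]
so the exponent in \eqref{eq:CM} is at most $-\eta t/2+1/2+1/8$. By \eqref{eq:denominator}, the right side of \eqref{eq:CM} is thus at most
\[
e^{3-\eta t/2}\,\E_g\frac{\rho(g)1_{\{m(g)\ge\eta/2\}}}{f_\eta(g)},
\]
with $0/0=0$. For each $g$, the last ratio has $\E_*$-expectation at most one. (If $f_\eta(g)=0$, its numerator vanishes almost surely.) Tonelli's theorem yields
\[
\E_g\frac{\E_*[\rho(g)1_{\{m(g)\ge\eta\}}]}{f(g)}\le e^{3-\eta t/2}.
\]
Integrating over $\eta\in(0,1]$ proves \eqref{eq:shift}.

\emph{Step 3: truncation.} Let $T=\sqrt{2\log(16k)}$. Let $\bar\alpha,\bar\beta$ be the images of $\alpha_{g,g'},\beta_g$ under clipping to $[-T,T]$. Averaged over $g,g'$, both unclipped laws are mixtures of centered Gaussians with variances $\|U\|^2+s^2\le1$. The expected squared transport cost of each clipping is therefore at most
\[
\E(|N|-T)_+^2\le e^{-T^2/2}\le\lambda .
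\]
Clipping preserves the distribution functions and the density of $\beta_g$ on $(-T,T)$. Lemma~\ref{lem:sobolev}, \eqref{eq:var} and \eqref{eq:shift} give
\[
\E W_2^2(\bar\alpha,\bar\beta)\le12\lambda\int_{-T}^T\min\Big(1,\frac{2e^3}{|t|}\Big)dt\le C\lambda\ell_k .
\]
The triangle inequality completes the proof.

\subsection{Proof for Theorem \ref{thm:converse}}
\emph{(a)} Put $n=2r$ and divide the data by $\sqrt d$, so that $\mu$ is uniform on $\{\pm e_i:i\le n\}$. We must show $S^2(\mu,\nu)\ge c\ell_r/r$ whenever $\nu$ lives on the range of a rank-$r$ projection $\bP$.

For fixed $u$, the function $\varphi(g)=Q_{\mu_g}(u)$ depends only on $g_1,\ldots,g_n$ and is invariant under their signed permutations. By Lemma~\ref{lem:hermite}(c),
\[
\bB_\varphi=\frac{\Var\varphi(g)}n\sum_{i\le n}e_ie_i^T .
\]
Part (a) of that lemma gives $\Var(\E[\varphi(g)\mid\bP g])\le\frac12\Var\varphi(g)$. Since $Q_{\nu_g}(u)$ is a function of $\bP g$,
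\begin{equation}\label{eq:order}
S^2(\mu,\nu)\ge\frac12\int_0^1\Var Q_{\mu_g}(u)\,du=\frac1{2n}\sum_{i=1}^n\Var g_i^*,
\end{equation}
where $g_i^*$ is the $i$-th largest of $|g_1|,\ldots,|g_n|$.

The iterated logarithm now arises as it does for Gaussian empirical measures \cite{BL}. We give a direct calculation. Let $\psi$ be the inverse of $t\mapsto-\log(2\Phi(-t))$ on $[0,\infty)$. The bounds $\phi(t)\le(1+t)\Phi(-t)$ and $2\Phi(-t)\le e^{-t^2/2}$ give
\[
\psi'(y)^{-2}\le(1+\sqrt{2y})^2\le2+4y .
\]
By R\'enyi's representation of exponential order statistics, $g_i^*$ has the law of $\psi(\zeta)$. Here $\zeta=\sum_{j=i}^nE_j/j$, and the $E_j$ are independent unit exponentials. In particular, $\E\zeta\le1+\log(n/i)$.

Let $i\le r$, let $\zeta'$ be an independent copy, and put $\Delta=\zeta-\zeta'$. This is a sum of independent Laplace variables, so
\[
\E\Delta^2=2\sum_{j=i}^nj^{-2}\ge\frac1i,\qquad\E\Delta^4\le6(\E\Delta^2)^2 .
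\]
H\"older's inequality gives $(\E|\Delta|)^2\ge(\E\Delta^2)^3/\E\Delta^4\ge1/(6i)$. On the other hand, $|\Delta|\le|\psi(\zeta)-\psi(\zeta')|\sqrt{2+4\zeta+4\zeta'}$. By Cauchy--Schwarz,
\[
\frac1{6i}\le2\Var(g_i^*)\,(2+8\E\zeta)\le20\Var(g_i^*)\big(1+\log(n/i)\big).
\]
Since $x(1+\log(n/x))$ increases on $[1,n]$,
\[
120\sum_{i=1}^r\Var g_i^*\ge\int_1^{r+1}\frac{dx}{x(1+\log(n/x))}=\log\frac{1+\log(2r)}{1+\log\frac{2r}{r+1}}\ge c\ell_r .
\]
With \eqref{eq:order}, this proves the lower bound. The upper bound follows from Theorem~\ref{thm:main} and \eqref{eq:moment}.

\emph{(b)} For $0<\epsilon\le1/2$, put mass $\epsilon^{2j}/2$ at each of $\pm\epsilon^{-j}e_j$, $1\le j\le d$, and the remaining mass at zero. This law $\mu$ is centered with identity covariance. Let $\tilde Q_g$ be the step function on $(0,1)$ taking the values
\[
-\epsilon^{-d}|g_d|,\ldots,-\epsilon^{-1}|g_1|,\ 0,\ \epsilon^{-1}|g_1|,\ldots,\epsilon^{-d}|g_d|
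\]
in this order, on intervals whose lengths are the corresponding masses. Both $\tilde Q_g$ and $Q_{\mu_g}$ have $L^2$ norm $\|g\|$. They agree when $\epsilon|g_j|\le|g_{j+1}|$ for all $j<d$. By dominated convergence, $\E\|\tilde Q_g-Q_{\mu_g}\|_{L^2}^2\to0$ as $\epsilon\to0$.

For $\varphi(g)=|g_j|$, Lemma~\ref{lem:hermite}(c) gives $\bB_\varphi=(1-2/\pi)e_je_j^T$. Hence, for every $\nu$ on the range of a rank-$r$ projection $\bP$,
\[
\E\|\tilde Q_g-Q_{\nu_g}\|_{L^2}^2\ge\sum_{j=1}^d\E\Var\big(|g_j|\bigm|\bP g\big)\ge\Big(1-\frac2\pi\Big)\sum_{j=1}^d(1-\bP_{jj}).
\]
The last sum is $d-r$. Apply the triangle inequality, take the infimum over $\nu$, and let $\epsilon\to0$.

\subsection{Proof for Theorem \ref{thm:linear}}
We first solve the problem for $\gamma=\N(0,\sigma^2\I)$. Let $\nu$ live on the range of a rank-$r$ projection $\bP$. The variables $A=\|\bP\omega\|$ and $\omega'=\bP\omega/A$ are independent, and
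\[
\E A^2=\frac rd,\qquad\E A=\frac{\E\|\bP g\|}{\E\|g\|}=\sqrt{\frac rd}\,\frac{\kappa_r}{\kappa_d}.
\]
Since $Q_{\nu_\omega}=AQ_{\nu_{\omega'}}$, completing the square gives
\begin{align*}
\SW^2(\gamma,\nu)&=\E\int_0^1\big(\sigma\Phi^{-1}(u)-AQ_{\nu_{\omega'}}(u)\big)^2du\\
&=\sigma^2\Big(1-\frac{\kappa_r^2}{\kappa_d^2}\Big)+\frac rd\,\E\int_0^1\big(Q_{\nu_{\omega'}}(u)-\theta^*\Phi^{-1}(u)\big)^2du,
\end{align*}
where $\theta^*=\sigma\E A/\E A^2$. The last term vanishes for $\nu=\N(0,(\theta^*)^2\bP)$. With $\bP=\bO\bO^T$, this is the output of \eqref{eq:theta}. The Gaussian claim follows.

By the triangle inequality, the general bound follows once we show
\begin{equation}\label{eq:gauss}
\SW(\mu,\gamma)\le C\sigma\sqrt{K\ell_d/d}.
\end{equation}
Rescale so that $\sigma^2d=1$. Then \eqref{eq:weak} gives $K\ge1$ and $\E(\|X\|-1)^2\le K/d$. Set
\[
U=0,\qquad V=X/\max(1,\|X\|),\qquad s=\max(\|V\|,1/2).
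\]
Lemma~\ref{lem:mix} applies with $R=1$, $k=d$ and $\lambda=4K/d$. Each of $\|X-V\|$, $\sqrt{s^2-\|V\|^2}$ and $|s-1|$ is at most $|\|X\|-1|$. Consider the sequence of laws
\[
\mu_g,\quad\alpha_{0,g},\quad\Law(sN),\quad\N(0,1),\quad\N(0,\|g\|^2/d)=\gamma_g .
\]
The expected squared $W_2$ distances between neighbors are at most $2K/d$, $CK\ell_d/d$, $K/d$ and $2/d$, respectively. This proves \eqref{eq:gauss}.

Finally, $1-\kappa_r^2/\kappa_d^2=1-\kappa_r^2+O(1/d)$ uniformly in $r\le d$, and $c/r\le1-\kappa_r^2\le C/r$. These estimates give (a) and (b).

\section{Conclusion}
We determined how the worst-case loss of the sliced WGAN depends on the generator width. With a bounded moment of any order above two, it has order $\sqrt{\log\log r/r}$ whenever $d\ge2r$, regardless of the dependence in the data. A constrained Tyler-type problem selects a subspace that achieves this rate, while PCA may not. Under weak dependence, a linear generator of any diverging width has vanishing loss, and it matches the best non-linear generator to first order when $r=o(d/\log\log d)$. The best constant in \eqref{eq:main} and the cost of learning the generator from samples remain to be studied.

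\appendices
\section{Proofs of Lemmas \ref{lem:hermite} and \ref{lem:sobolev}}\label{app:tools}
\begin{proof}[Proof of Lemma \ref{lem:hermite}]
The Hermite expansion of $\varphi$ gives unique symmetric tensors $\mathcal A_n$ of order $n$ such that
\begin{equation}\label{eq:chaos}
\E\big[\varphi(g)e^{u^Tg-\|u\|^2/2}\big]=\sum_{n\ge0}\frac{\langle\mathcal A_n,u^{\otimes n}\rangle}{\sqrt{n!}},\qquad\Var\varphi(g)=\sum_{n\ge1}\|\mathcal A_n\|^2 .
\end{equation}
For $n\ge1$, view $\mathcal A_n$ as a $d^{n-1}\times d$ matrix $\mathbf A_n$, and set $\bB_\varphi=\sum_{n\ge1}\mathbf A_n^T\mathbf A_n$. The trace identity and (c) follow from \eqref{eq:chaos} and uniqueness.

Replacing $u$ by $\bP u$ in \eqref{eq:chaos} shows that $\E[\varphi(g)\mid\bP g]$ has tensors $\bP^{\otimes n}\mathcal A_n$. Their squared norms are at most $\|\mathbf A_n\bP\|_F^2=\Tr(\bP\mathbf A_n^T\mathbf A_n)$, which proves (a).

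For (b), note that $\E[e^{\tau N_v-\tau^2/2}\mid g]=e^{\tau v^Tg-\tau^2\|v\|^2/2}$. Taking $u=\tau v$ in \eqref{eq:chaos} shows that the $n$-th orthonormal Hermite coefficient of $\E[\varphi(g)\mid N_v]$ is $\langle\mathcal A_n,v^{\otimes n}\rangle$. Its square is at most $\|\mathbf A_nv\|^2$, since $\|v\|\le1$. Sum over $n\ge1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sobolev}]
Put $\Delta=F_\alpha-F_\beta$, and extend $f$ and $\Delta^2/f$ by zero outside $(-T,T)$. Convolve $\beta$ and $\alpha$ with the centered Gaussian density $\phi_\epsilon$ of variance $\epsilon^2$. This gives smooth positive densities $f_0,f_1$. Let $\Delta_\epsilon=\Delta*\phi_\epsilon$. By Cauchy--Schwarz and $f*\phi_\epsilon\le f_0$,
\[
\Delta_\epsilon^2\le f_0\cdot\big((\Delta^2/f)*\phi_\epsilon\big).
\]
Let $Q_\tau$ be the quantile function of $f_\tau=(1-\tau)f_0+\tau f_1$. Implicit differentiation gives $\partial_\tau Q_\tau=-(\Delta_\epsilon/f_\tau)\circ Q_\tau$. Hence
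\[
\|\partial_\tau Q_\tau\|_{L^2}^2=\int\frac{\Delta_\epsilon^2}{f_\tau}\le\frac1{1-\tau}\int\frac{\Delta^2}f .
\]
Taking square roots and integrating in $\tau$ yields $\|Q_1-Q_0\|_{L^2}\le2(\int\Delta^2/f)^{1/2}$. Let $\epsilon\to0$.
\end{proof}

\section{Proof for Proposition \ref{prop:pca}}\label{app:pca}
By scaling, it suffices to construct data in the unit ball with $S(\mu,\nu)\ge cr^{-1/3}$. Let $n=\lceil r^{1/3}\rceil\le r$. Let $\mu$ be the equal mixture of the uniform laws on
\[
\{\pm e_j:j\le r\}\qquad\text{and}\qquad\{(ie_1\pm e_{r+i})/(2n):1\le i\le n\}.
\]
Its covariance is diagonal. The first $r$ entries are at least $1/(2r)$, and the others are at most $1/(8n^3)<1/(2r)$. The principal subspace is thus the span of $e_1,\ldots,e_r$. It contains the mean, so we may assume that $\nu$ lives on it.

Let $\bP$ project onto this subspace, and put $\tilde g=\bP g+(\I-\bP)g'$. Since $\nu_g=\nu_{\tilde g}$,
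\begin{equation}\label{eq:pca}
\E W_1(\mu_g,\mu_{\tilde g})\le2S(\mu,\nu).
\end{equation}
Let $N_i$ count how many of the two numbers $ig_1\pm g_{r+i}$ are at most $2nt$. Define $\tilde N_i$ in the same way from $\tilde g$. Then
\[
F_{\mu_g}(t)-F_{\mu_{\tilde g}}(t)=\frac1{4n}\sum_{i=1}^n(N_i-\tilde N_i),
\]
and the summands are independent and centered given $\bP g$.

Suppose $2\le g_1\le3$ and $0\le t\le1/2$. The least $i\ge1$ with $ig_1\ge2nt+1$ satisfies $i\le n$ and $1\le ig_1-2nt\le4$. For this $i$, we have $N_i=1_{\{|g_{r+i}|\ge ig_1-2nt\}}$, so $\P(N_i\ne\tilde N_i\mid\bP g)\ge c$. Jensen's inequality gives
\[
\E\big[|F_{\mu_g}(t)-F_{\mu_{\tilde g}}(t)|\bigm|\bP g\big]\ge c/n .
\]
Integrating over these $t$ and $g_1$, and using \eqref{eq:pca}, gives $S(\mu,\nu)\ge c/n$, as required.

\section{Proof of Corollary \ref{cor:relu}}\label{app:relu}
For $r=1$, use $G=0$. Otherwise let $k=\lfloor r/2\rfloor$ and use the notation of Sec.~\ref{sec:pfmain}. Since $\|\tilde Y\|=\|X\|$, the law $\nu^j$ lives in the ball of radius $2^j$.

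The inequality $(x-y)^2\le2\big|x|x|-y|y|\big|$, applied to quantiles, gives $W_2^2(\alpha,\beta)\le4\int|t|\,|F_\alpha-F_\beta|\,dt$. Let $\hat\nu^j$ be the empirical law of $n$ independent samples from $\nu^j$. The binomial variance formula and Jensen's inequality give
\[
\E S^2(\nu^j,\hat\nu^j)\le\frac4{\sqrt n}\int|t|\sqrt{\Phi(-|t|/2^j)}\,dt\le\frac{C4^j}{\sqrt n}.
\]
If $\lambda_j\le1$, take $n=\lfloor\lambda_j^{-2}\rfloor$ and fix a realization with squared error at most $C4^j\lambda_j$. If $\lambda_j>1$, replace $\nu^j$ by the point mass at zero, with squared error at most $4^j\lambda_j$.

The resulting mixture has at most $1+\sum_j\lambda_j^{-2}\le1+k^2$ atoms, all in a subspace of dimension $2k$. By the summation in \eqref{eq:sum}, its squared $S$-distance from $\Law(\tilde Y)$ is at most $Ca^2/k$. It is the law of a step function of $Z_1$ with at most $k^2$ jumps. As in the usual ReLU construction for discrete laws \cite{Yang}, replace each jump by a steep ramp, which is a difference of two ReLUs. This uses at most $2k^2\le r^2$ units, and the additional $L^2$ error can be made arbitrarily small.

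\end{document}
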